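\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\mh}{\widehat{m}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Safe use of known probability sums for a multinomial distribution: a Pythagorean inequality and a sharp $\log\log$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correct knowledge of some sums of multinomial probabilities can increase the Kullback--Leibler risk of the maximum likelihood estimator (MLE), because the Pythagorean theorem fails for this pair of submodel and divergence. We show that the theorem can be restored in expectation. To every linear submodel we attach an unbiased, asymptotically efficient estimator such that a Pythagorean inequality holds for all nested submodels and all sample sizes $n\ge3$. Every additional correct restriction then lowers the risk. We also determine the cost of such a guarantee when the totals of several classes of $J$ cells are known. An estimator that is never worse than the relative frequency can collect the full first-order gain once $n\ge(1+\eta)\log_2\log J$, and gains asymptotically nothing, on average over the labelling of the cells, if $n\le(1-\eta)\log_2\log J$. If it must also reproduce the known totals, the required sample size is of order $J$.
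\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62C15; Secondary 62B11, 62F30

\section{Introduction}
Projection onto a correct submodel is certain to help when the submodel is flat in the sense that suits the divergence. The generalized Pythagorean theorem then splits the loss of the original estimate into the loss of its projection and a nonnegative remainder (Csisz\'ar \cite{Csiszar}, Amari \cite{Amari}).

Sheena \cite{Sheena} examined a basic problem in which the flatness is of the wrong kind. Some sums of multinomial probabilities are known, say from a census, and the loss is the Kullback--Leibler divergence with the estimate as its first argument. For disjoint sums of at least two cells each, he proved that the restricted MLE has a larger $n^{-2}$ term in its risk than the unrestricted one. His simulations show that the census can raise the risk itself. This leaves open whether the harm is a defect of maximum likelihood or belongs to the problem. We answer this question by considering all estimators.

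The formulation is as follows. Let $Y_1,\dots,Y_n$ be independent draws from a positive probability vector $m$ on $k$ cells. Let $X$ be the vector of counts, and $\mh=X/n$ the MLE of the full model. An estimator $\delta$ is a function of $X$ with values in the closed simplex. Its loss and risk are
\[
D[\delta:m]=\sum_j\delta_j\log\frac{\delta_j}{m_j},\qquad ED[\delta:m]=E\bigl[D[\delta(X):m]\bigr].
\]
A \emph{linear submodel} $\M$ is a nonempty intersection of the open simplex with an affine subspace. Any collection of known sums, overlapping or not, defines one. We call $\delta$ \emph{safe} for $\M$ if $ED[\delta:m]\le ED[\mh:m]$ for all $m\in\M$. There are three results.
\begin{enumerate}
\item There is a family of estimators $\delta^{\M}$, equal to $\mh$ for the full model, such that
\begin{equation}\label{pyth}
ED[\delta^{\M}:m]\ \ge\ E\bigl[D[\delta^{\M}:\delta^{\M'}]\bigr]+ED[\delta^{\M'}:m],\qquad m\in\M'\subset\M,
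\end{equation}
for all linear submodels and all $n\ge3$. Each $\delta^{\M}$ is unbiased and has the same first-order risk as the MLE under $\M$ (Theorem \ref{th:pyth}).
\item Suppose that the totals of a fixed number of classes, each of $J$ cells, are known. The sample size at which a safe estimator can begin to profit from them is $(1+o(1))\log_2\log J$ (Theorems \ref{th:upper} and \ref{th:lower}).
\item A safe estimator that reproduces the known totals needs a sample size of order $J$ (Theorem \ref{th:calib}). In smaller samples, Sheena's anomaly is shared by every method of adjusting a table to the census.
\end{enumerate}

The large-sample theory of adjustment to known sums is classical (Ireland and Kullback \cite{IK}). Liu et al.\ \cite{Liu} give finite-sample bounds for raking, but these contain positive remainders and do not order the risks. Holt and Smith \cite{HS} observed that post-stratification can help or hurt in mean squared error. Meng and Xie \cite{MX} discuss in general why refining a model can worsen an estimator, and Al-Ghattas \cite{AG} exhibits such reversals for least squares under nested convex constraints. The closest exact result is due to Hamura \cite{Hamura}. For the opposite loss $D[m:\delta]$, he shows that an additional aggregated sample improves the Jeffreys--Bayes estimator if one of the two samples is large enough. That is a comparison of two given estimators, whereas \eqref{pyth} concerns all nested submodels at once, and our lower bounds concern all estimators.

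Several of our tools are borrowed. Leaving out observations to make a regression correction unbiased goes back to Mickey \cite{Mickey}. Our risk calculations use discrete integration by parts in the manner of Hudson \cite{Hudson}, and one step is the counting argument of Good \cite{Good}. The priors in the lower bounds come from the Landau distribution, which Letac \cite{Letac} identified as the dual of the Poisson distribution and used to describe the dual of the multinomial. Barron, Roos and Watanabe \cite{BRW} noted for Bernoulli trials that the posterior mean of the log odds can be made equal to its MLE.

We shall use the following identity, valid for probability vectors with $\operatorname{supp}\delta\subset\operatorname{supp}\delta'$:
\begin{equation}\label{three}
D[\delta:m]=D[\delta:\delta']+D[\delta':m]+\sum_{j:\,\delta'_j>0}(\delta_j-\delta'_j)\log\frac{\delta'_j}{m_j}.
\end{equation}

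\section{Risk of nested linear submodels}
\subsection{Construction of the estimators}
Let $n\ge3$. For a linear submodel $\M$ put
\[
V=\{g\in\mathbb R^k: g^Tm=0\text{ for all }m\in\M\},\qquad r=\dim V=k-1-\dim\M,
\]
and let the columns of $G$ be a basis of $V$. With a large absolute constant $C_0\ge100$, define
\begin{gather*}
R=100\,n^{2/3},\qquad t=C_0k\,n^{8/9},\\
Q(y)=\diag(y)+t\,\mathrm{Id}+tR^{-2}yy^T,\qquad K(y)=G\bigl(G^TQ(y)G\bigr)^{-1}G^T .
\end{gather*}
The matrix $K(y)$ does not depend on the basis, and is zero for the full model. With $e_j$ the $j$th unit vector, the estimator is
\begin{equation}\label{def}
\delta^{\M}=\mh-\frac1{n(n-2)}\sum_{a,b,d}K(X-e_{Y_a}-e_{Y_b}-e_{Y_d})_{Y_aY_b}\,(e_{Y_b}-e_{Y_d}),
\end{equation}
where the sum runs over ordered triples of distinct indices in $\{1,\dots,n\}$. This is a regularized regression correction. The rank-one term in $Q$ keeps the correction small even when the sample is far from $\M$. It is essential that $Q$ is the same for all submodels.

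Collecting the terms of \eqref{def} by cell, we find $\delta^{\M}_j(x)=0$ if $x_j=0$, and otherwise
\begin{equation}\label{weights}
\delta^{\M}_j(x)=\frac{x_j}{n}\bigl(1-\rho_j(x-e_j)\bigr),
\end{equation}
where
\[
\rho_j(y)=\frac1{n-2}\sum_{h,l}y_h(y_l-1_{h=l})\bigl\{K(y-e_h-e_l)_{hj}-K(y-e_h-e_l)_{hl}\bigr\}.
\]
Put $\omega(y)=\{y^TK(y)y-\sum_hy_hK(y)_{hh}\}/(n-2)$. Let $y^0$ be a count vector with total $n-1$. Lemma \ref{lem:analytic} in the Appendix shows that $K$, $\rho_j$ and $\omega$ are holomorphic on
\[
\Omega=\Bigl\{y\in\mathbb C^k:\ \sum_jy_j=n-1,\ \|y-y^0\|_1<R/8\Bigr\},
\]
and that on this set
\begin{equation}\label{est}
\rho_j(y)=(K(y)y)_j-\omega(y)+O\Bigl(\frac n{tR}\Bigr),\qquad \|K(y)y\|_2+|\rho_j(y)|=O\Bigl(\frac Rt\Bigr).
\end{equation}
The implied constants here and in Lemma \ref{lem:mono} are absolute and do not depend on $C_0$. Since $R/t\le100/C_0$, we may assume that $|\rho_j|\le1/2$ on $\Omega$. Hence $\delta^{\M}$ is a probability vector with the same support as $X$.

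The next lemma takes the place of flatness. It says that $x\mapsto\log\delta^{\M}(x)$ is a monotone map in a discrete sense.

\begin{lemma}\label{lem:mono}
Let $C_0$ be large enough. For every $\M$, every count vector $z$ with total $n-3$, every cell $l$, and every $u\in\mathbb R^k$ with $\sum_ju_j=0$,
\begin{equation}\label{mono}
\sum_{h,j}u_hu_j\log\frac{\delta^{\M}_j(z+e_h+e_j+e_l)}{\delta^{\M}_l(z+e_h+e_j+e_l)}\ \ge\ \frac18\,n^{-10/9}\|u\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $F_j=\log(1-\rho_j)$, $y^0=z+2e_l$ and $v_h=e_h-e_l$. By \eqref{weights}, the logarithm in \eqref{mono} equals
\begin{equation}\label{split}
\log\frac{z_j+1+1_{j=l}+1_{h=j}}{z_l+1+1_{h=l}+1_{j=l}}+F_j(y^0+v_h)-F_l(y^0+v_h+v_j).
\end{equation}
A term that depends on only one of $h$ and $j$ contributes nothing to the double sum. The first term of \eqref{split} therefore contributes
\[
\sum_ju_j^2\log\frac{z_j+2+1_{j=l}}{z_j+1+1_{j=l}}-u_l^2\log\frac{(z_l+3)(z_l+1)}{(z_l+2)^2}
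=\sum_ju_j^2\log\frac{z_j+2}{z_j+1}\ge\sum_j\frac{u_j^2}{z_j+2}.
\]

By Cauchy's estimates, a holomorphic function bounded by $A$ on $\Omega$ has first derivatives $O(A/R)$ and second derivatives $O(A/R^2)$ in the directions $v_h$, within distance $4$ of $y^0$. By \eqref{est}, $F_j$ and $(K(y)y)_j$ are $O(R/t)$ on $\Omega$, and
\[
F_j(y)+(K(y)y)_j-\omega(y)=O\bigl(n/(tR)+R^2/t^2\bigr).
\]
Put $\zeta=n/(tR^2)+R/t^2$, and note that $1/(tR)\le100\zeta$. We obtain
\begin{align*}
F_j(y^0+v_h)&=F_j(y^0)+\omega(y^0+v_h)-\omega(y^0)-\partial_{v_h}(K(y)y)_j\big|_{y=y^0}+O(\zeta),\\
F_l(y^0+v_h+v_j)&=F_l(y^0+v_h)+F_l(y^0+v_j)-F_l(y^0)+O(\zeta).
\end{align*}
Since $\sum_hu_hv_h=u$ and $\|u\|_1^2\le k\|u\|_2^2$, the last two terms of \eqref{split} contribute
$-u^T\partial_u(K(y)y)|_{y=y^0}+O(k\zeta\|u\|_2^2)$.

At $y=y^0$ we have $0\le K\le Q^{-1}\le\diag(z_j+t)^{-1}$ in the order of symmetric matrices. From $\partial_uK=-K(\partial_uQ)K$,
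\begin{align*}
u^T\partial_u(Ky)&=u^TKu-u^TK\diag(u)Ky-tR^{-2}\bigl\{(u^TKu)(y^TKy)+(u^TKy)^2\bigr\}\\
&\le\sum_j\frac{u_j^2}{z_j+t}+O(R/t^2)\|u\|_2^2 .
\end{align*}
Thus the left side of \eqref{mono} is at least $\sum_ju_j^2\{(z_j+2)^{-1}-(z_j+t)^{-1}-O(k\zeta)\}$. Finally,
\[
\frac1{z_j+2}-\frac1{z_j+t}\ge\frac{t}{2n(n+t)}\ge\frac14n^{-10/9},\qquad k\zeta\le\frac{2}{C_0}n^{-10/9}.\qedhere
\]
\end{proof}

\subsection{Pythagorean inequality}
\begin{theo}\label{th:pyth}
For all $k\ge2$ and $n\ge3$, the estimators \eqref{def} have the following properties.
\begin{enumerate}
\item[(a)] $E[\delta^{\M}]=m$ for every $m\in\M$.
\item[(b)] Inequality \eqref{pyth} holds for all linear submodels $\M'\subset\M$ and all $m\in\M'$. It is strict unless $\M'=\M$.
\item[(c)] For fixed $\M$ and $m\in\M$, $\ ED[\delta^{\M}:m]=\dim\M/(2n)+o(n^{-1})$ as $n\to\infty$.
\end{enumerate}
\end{theo}
\begin{proof}
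(a) In each term of \eqref{def}, the argument of $K$ and the pair $Y_b,Y_d$ are independent of $Y_a$. Averaging over $Y_a$ gives zero, because $m^TK=0$.

(b) Let $\M'\ne\M$, and mark with a prime the objects belonging to $\M'$, so that $V\subsetneq V'$. Apply \eqref{three} to $\delta=\delta^{\M}$ and $\delta'=\delta^{\M'}$. By (a), the terms with $\log m_j$ have mean zero. By \eqref{def} and exchangeability, the last sum in \eqref{three} therefore has mean
\begin{equation}\label{cross}
(n-1)\,E\Bigl[\bigl(K'(z)-K(z)\bigr)_{Y_1Y_2}\log\frac{\delta'_{Y_2}(X)}{\delta'_{Y_3}(X)}\Bigr],
\end{equation}
where $z$ is the count vector of $Y_4,\dots,Y_n$. Condition on $z$ and on $Y_3=l$. At $z$, the matrix $Q^{1/2}KQ^{1/2}$ is the orthogonal projection onto $Q^{1/2}V$, and likewise for $K'$. Hence $K'(z)-K(z)$ is a nonempty sum of matrices $gg^T$ with $0\ne g\in V'$. The contribution of one such $g$ to the conditional expectation is the left side of \eqref{mono} for $\M'$, with $u_j=m_jg_j$. This vector is nonzero, and its sum is zero because $m\in\M'$. So \eqref{cross} is positive.

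(c) Let $y=X-e_j$. We have $G^Ty=O_p(n^{1/2})$, $t/n\to0$ and $t/R^2\to0$. Hence $G^TQ(y)G/n\to G^T\diag(m)G$ in probability, and $\omega(y)=O_p(n^{-1})$. The remainder in \eqref{est} is $O(n^{-5/9})=o(n^{-1/2})$. With $\xi=\sqrt n\diag(m)^{-1/2}(\mh-m)$, formula \eqref{weights} gives
\[
\sqrt n\,\diag(m)^{-1/2}(\mh-\delta^{\M})=\Pi\xi+o_p(1),
\]
where $\Pi$ is the orthogonal projection onto $\diag(m)^{1/2}V$. The vector $\xi$ is asymptotically standard normal on the orthogonal complement of $(\sqrt{m_j})_j$, which contains the range of $\Pi$. So $2nD[\mh:\delta^{\M}]$ and $2nD[\delta^{\M}:m]$ converge in law to $\chi^2_r$ and $\chi^2_{k-1-r}$. By Fatou's lemma, their means have lower limits at least $r$ and $k-1-r$. By (b), the sum of these means is at most $2nED[\mh:m]$, which tends to $k-1$ (see (12) of \cite{Sheena}). Both lower bounds are therefore limits.
\end{proof}

\section{Risk of the non-overlapping submodel in large tables}\label{sec:large}
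The estimator \eqref{def} becomes efficient only when $n$ is much larger than $k$. We now ask how large the sample really has to be. The setting is the non-overlapping $m$-aggregation submodel of \cite{Sheena}. The cells form $I\ge2$ classes $\mathcal C_1,\dots,\mathcal C_I$ of $J\ge2$ cells each, and
\[
\M_J=\Bigl\{m>0:\ \sum_{j\in \mathcal C_i}m_j=c_i,\ i=1,\dots,I\Bigr\}.
\]
The positive probability vector $c$ is fixed, $c_*=\min_ic_i$, and constants $C$ may depend on $c$ and change from line to line. Write $i(j)$ for the class of cell $j$, and $N_i$ for the number of observations in $\mathcal C_i$. If all $N_i>0$, the MLE under $\M_J$ is $\mh^+_j=c_{i(j)}X_j/N_{i(j)}$. We measure the gain of an estimator by
\[
\Delta(\delta,m)=2n\bigl(ED[\mh:m]-ED[\delta:m]\bigr).
\]
For fixed $m$, the gain of an efficient estimator tends to $I-1$. An estimator is \emph{symmetric} if it commutes with all permutations of cells within classes.

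\begin{lemma}\label{lem:supp}
If $\delta$ is safe for $\M_J$, then $\delta_j(x)=0$ whenever $x_j=0$. Its gain is continuous, and hence nonnegative, on the closure of $\M_J$.
\end{lemma}
\begin{proof}
Suppose that $x_j=0<\delta_j(x)$. Let $m_j\to0$ in $\M_J$, keeping the other coordinates away from zero. The probability of $x$ stays away from zero and $D[\delta(x):m]\to\infty$, while $ED[\mh:m]\le\log(IJ)$. This contradicts safety. Continuity follows because $\log m_j$ now occurs in the risk only when multiplied by a positive power of $m_j$.
\end{proof}

\subsection{Full gain above the threshold}
Let $S_a$ be the set of cells occupied by $Y_1,\dots,Y_a$, and put $\kappa=E|S_n|/n$. For example, $\kappa\to0$ whenever all but a vanishing part of the mass of $m$ lies on $o(n)$ cells, wherever they are in the table.

\begin{theo}\label{th:upper}
For $0<\eta<1$ there are $\beta>0$, $C_1$ and $n_0$, depending only on $c$ and $\eta$, with the following property. If $n\ge n_0$ and $\log_2\log J\le(1-\eta)n$, there is a safe, symmetric, unbiased estimator $\delta$ with
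\begin{equation}\label{gain}
\Delta(\delta,m)\ge I-1-C_1\kappa-o(1),
\end{equation}
where $o(1)\to0$ as $n\to\infty$ uniformly in $J$ and $m\in\M_J$. Moreover, $\delta=\mh^+$ whenever $|S_n|\le\beta n$ and all $N_i\ge2$.
\end{theo}
\begin{proof}
Throughout, $n$ is large in terms of $c$ and $\eta$. Put $\kappa_0=\min(\eta,c_*)/4$ and $\beta=\eta\kappa_0/12$.

\emph{Step 1: the estimator.} For real $s\ge0$ let
\[
\eps_0(s)=n^{-4}J^{-2^{s+1-n}},\qquad
\eps_1(s)=\exp\bigl\{-n^{-3/4}(s-\beta n)_+\bigr\}1_{s\le2\beta n},\qquad \eps=\max(\eps_0,\eps_1).
\]
For a set $S$ of cells, let $\eps(S)=\eps(|S|)$ if $S$ meets every class, and $\eps(S)=0$ otherwise. Define $\eps_0(S)$ and $\eps_1(S)$ in the same way. The weight $\eps$ is the fraction of the adjustment that we make. In $\eps_0$, each coincidence among the observations replaces the power of $J$ by its square root. The assumption on $J$ gives
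\begin{equation}\label{sat}
\eps_0(s)\ge n^{-4}/e\qquad\text{for }s\le\eta n-1 .
\end{equation}

For a count vector $y$, let $y_{i\cdot}$ be its total on $\mathcal C_i$, and $p_i(y)$ its restriction to $\mathcal C_i$ divided by $y_{i\cdot}$. If all totals are positive, put $H_i(y)=\sum_hc_hp_h(y)-p_i(y)$. With $X^a=X-e_{Y_a}$ and $\eps^a=\eps(\operatorname{supp}X^a)$, define
\[
\delta=\mh+\frac1n\sum_{a=1}^n\eps^aH_{i(Y_a)}(X^a),
\]
omitting terms with $\eps^a=0$. This estimator is symmetric, and it is unbiased because $\sum_ic_iH_i=0$. If $N_i=1$, the observation in $\mathcal C_i$ has $\eps^a=0$. If $N_i\ge2$, the sum of $p_i(X^a)$ over the observations in $\mathcal C_i$ is the restriction of $X$ to $\mathcal C_i$. As $\eps\le1$, it follows that $\delta$ is a probability vector supported in $S_n$. It also follows that $\delta=\mh^+$ when all $\eps^a=1$, which proves the last assertion.

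\emph{Step 2: the risk difference.} Let $y$ be the count vector of $Y_1,\dots,Y_{n-1}$. By \eqref{three} and unbiasedness, $\Delta/(2n)=A-E[D[\delta:\mh]]$, where
\[
A=-E\Bigl[\eps(S_{n-1})\sum_{j\in S_{n-1}}H_{i(Y_n)}(y)_j\log(y_j+1_{Y_n=j})\Bigr].
\]
Given $y$, the vector $H_{i(Y_n)}(y)$ has mean zero, so we may subtract $\log y_j$ from the logarithm. Only $j=Y_n$ then contributes. Using $\log(1+1/y_j)\ge1/(y_j+1)$, we get
\begin{equation}\label{A}
A\ge E\Bigl[\eps(S_{n-1})\sum_i\frac{1-c_i}{y_{i\cdot}}\sum_{j\in \mathcal C_i}\frac{m_jy_j}{y_j+1}\Bigr]\ge\frac{c_*}{2n}\Gamma,
\end{equation}
where $\Gamma=E[\eps_0(S_{n-1});\,Y_n\in S_{n-1}]$. On the other hand, $D[\delta:\mh]\le\sum_{j\in S_n}(\delta_j-\mh_j)^2/\mh_j\le n\|\delta-\mh\|_2^2$ and $\|H_i\|_2^2\le2$. Therefore
\begin{equation}\label{crude}
E[D[\delta:\mh]]\le2n\,E[\eps(S_{n-1})^2].
\end{equation}

\emph{Step 3: the case $\kappa>\kappa_0$.} Put $W=E[\eps_0(S_n);\,|S_n|<n]$. If $Y_n\in S_{n-1}$, then $S_n=S_{n-1}$. If $|S_n|<n$, some observation repeats another. So exchangeability gives $\Gamma\ge W/n$. The event that $Y_n=Y_1$ and that $Y_2,\dots,Y_{n-1}$ meet every class has probability at least $1/(2IJ)$. Hence also $\Gamma\ge n^{-4}J^{-2}/(2I)$.

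Since $|S_n|\le|S_{n-1}|+1$, we have $\eps_0(S_{n-1})^2\le n^{-4}\eps_0(S_n)$. If $|S_n|=n$, then $\eps_0(S_{n-1})^2\le n^{-8}J^{-2}$. Thus
\begin{equation}\label{e0}
E[\eps_0(S_{n-1})^2]\le n^{-4}W+n^{-8}J^{-2}\le Cn^{-3}\Gamma .
\end{equation}
Next let $n_2=\lfloor\eta n/2\rfloor$ and $n_1=n-1-n_2$. By subadditivity, $E|S_{n_2}|\ge(\eta/4)E|S_n|\ge3\beta n$. Changing one observation changes $|S_{n_2}|$ by at most one. The bounded differences inequality \cite{McD} therefore gives $P(|S_{n_2}|\le2\beta n)\le e^{-2\beta^2n}\le n^{-8}$. Splitting the first $n-1$ observations into two independent groups, we find
\[
E[\eps_1(S_{n-1})^2]\le P(|S_{n-1}|\le2\beta n)\le n^{-8}P(|S_{n_1}|\le2\beta n).
\]
If $|S_{n_1}|\le2\beta n$, then $|S_n|\le\eta n-1$. Independently of this event, the last $n-n_1$ observations meet every class with probability at least $1/2$. By \eqref{sat}, $P(|S_{n_1}|\le2\beta n)\le2en^4W$. So $E[\eps_1(S_{n-1})^2]\le Cn^{-3}\Gamma$ as well. With \eqref{crude} and \eqref{e0}, this gives $E[D[\delta:\mh]]\le Cn^{-2}\Gamma$. By \eqref{A}, $\Delta>0$.

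\emph{Step 4: the case $\kappa\le\kappa_0$.} On $[0,\eta n/2]$ the function $\log\eps$ is Lipschitz with constant $n^{-3/4}$. Indeed, the slope of $\log\eps_0$ is at most $2^{1-\eta n/2}$ in absolute value there, and $\eps_1$ is cut off at a point where it is already below $\eps_0$. Put $\bar\eps=\eps(E|S_{n-1}|)$, so that $\bar\eps\ge n^{-4}/e$. Let $\mathcal E$ be the event that $|S_{n-1}|$ and all $N_i$ are within $n^{3/5}$ of their means. By bounded differences, $P(\mathcal E^c)$ is smaller than any fixed power of $1/n$. On $\mathcal E$ we have $\eps^n=\bar\eps(1+o(1))$, and $\eps^a-\eps^n=O(n^{-3/4}\bar\eps)$ for every $a$.

Since $\sum_jE[m_j/(y_j+1)]=\sum_j\{1-(1-m_j)^n\}/n=\kappa$, the first inequality in \eqref{A} gives
\[
A\ge\frac{\bar\eps}{n}\bigl(I-1-\kappa/c_*-o(1)\bigr).
\]
On $\mathcal E$ we have $|H_i(X^a)_j|\le C\mh_j$. Hence, for $j\in S_n\cap \mathcal C_i$,
\[
\frac{\delta_j-\mh_j}{\mh_j}=\eps^n\Bigl(\frac{nc_i}{N_i}-1\Bigr)+O(n^{-3/4}\bar\eps).
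\]
These ratios are uniformly small, so on $\mathcal E$ we have $D[\delta:\mh]=(\frac12+o(1))\sum_{j\in S_n}(\delta_j-\mh_j)^2/\mh_j$. Off $\mathcal E$ we use $D[\delta:\mh]\le\log n$. As $\sum_i(N_i-nc_i)^2/(nc_i)$ has mean $I-1$, we obtain $E[D[\delta:\mh]]\le\bar\eps^{\,2}(I-1+o(1))/(2n)$. Consequently
\[
\Delta\ge\bar\eps\,\bigl(I-1-2\kappa/c_*-o(1)\bigr)>0 .
\]

Steps 3 and 4 show that $\delta$ is safe. If $\kappa\le\beta$, then $\bar\eps=1$ and the last display gives \eqref{gain}. If $\kappa>\beta$, then \eqref{gain} follows from safety when $C_1\ge(I-1)/\beta$.
\end{proof}

\subsection{No gain below the threshold}
The repeated square roots in $\eps_0$ cannot be made faster, even by a biased estimator. The proof uses a positive random variable $\lambda$ with
\begin{equation}\label{landau}
E[\lambda^s]=s^s\qquad(s\ge0,\ 0^0=1).
\end{equation}
One may take $\lambda=e^{1-L}$, where $L$ has the Landau law, whose Laplace transform is $E[e^{-sL}]=e^{-s}s^s$ (\cite{Letac}, Section 4). Differentiation and Markov's inequality give
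\begin{equation}\label{landau2}
E\Bigl[\lambda^s\log\frac{\lambda}{es}\Bigr]=0\quad(s>0),\qquad P(\lambda>x)\le e^{-x/e}\quad(x>0).
\end{equation}

\begin{theo}\label{th:lower}
For all $n\ge2$ and $J\ge3$, every safe symmetric estimator satisfies
\begin{equation}\label{rigid}
\max_x\|\delta(x)-x/n\|_1\le(n\log J)^{Cn}J^{-2^{1-n}} .
\end{equation}
If $0<\eta<1$ is fixed, $J\to\infty$ and $n\le(1-\eta)\log_2\log J$, then $\Delta(\delta,m)\to0$ uniformly over such estimators and over $m\in\M_J$. For arbitrary safe estimators, the same is true of the average of $\Delta(\delta,\pi m)$ over the permutations $\pi$ of cells within classes.
\end{theo}
\begin{proof}
Write $O^*(x)$ for a quantity of absolute value at most $(n\log J)^{Cn}x$. Let $B=(n\log J)^{Cn}$, with a constant that we enlarge finitely many times. Let $T$ be an integer with $B\le T\le J$. Lemma \ref{lem:quant} in the Appendix gives a point $m$ of the closure of $\M_J$, with at most $T$ positive cells in each class, such that $w_j=Tm_j\le C\log J$ and
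\begin{equation}\label{mom}
\frac1T\sum_{j\in \mathcal C_i}w_j^s=c_is^s+O^*(T^{-1}),\qquad \frac1T\sum_{j\in \mathcal C_i}w_j^s\log\frac{w_j}{es}=O^*(T^{-1})
\end{equation}
for all $i$ and $s=1,\dots,n$.

The \emph{pattern} $\sigma$ of a sample is the partition of $\{1,\dots,n\}$ into blocks of observations that share a cell, together with the class of each block. There are at most $(nI)^n$ patterns. Let $\sigma$ have $b$ blocks, with sizes $s_v$ and classes $i_v$, and call $\ell=n-b$ its \emph{level}. By symmetry, the value $U_v$ of $\delta-\mh$ at the cell $j_v$ of block $v$ depends only on $\sigma$ and $v$. By Lemma \ref{lem:supp}, $\sum_vU_v=0$ and $\|\delta-\mh\|_1=\sum_v|U_v|=:u(\sigma)$. Identity \eqref{three} and Pinsker's inequality give
\begin{equation}\label{pins}
D[\delta:m]-D[\mh:m]\ge\frac12u(\sigma)^2-\sum_vU_v\log\frac{w_{j_v}}{es_v}.
\end{equation}

A sample with this pattern and cells $j_1,\dots,j_b$ has probability $T^{-n}\prod_vw_{j_v}^{s_v}$. We sum over distinct cells $j_v\in \mathcal C_{i_v}$. Dropping distinctness adds at most $n^2T^{b-1}$ nonzero terms. Each is $O^*(T^{-n})$, with or without a factor $\log(w_{j_v}/(es_v))$. The unrestricted sums factorize, and \eqref{mom} yields
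\[
P(\sigma)=T^{-\ell}\Bigl(\prod_vc_{i_v}s_v^{s_v}+O^*(T^{-1})\Bigr)\ge\frac{c_*^n}{2}T^{-\ell},\qquad
E\Bigl[\log\frac{w_{j_v}}{es_v};\,\sigma\Bigr]=O^*(T^{-\ell-1}).
\]
Let $u_\ell$ be the largest $u(\sigma)$ at level $\ell$. By Lemma \ref{lem:supp}, the left side of \eqref{pins} has mean at most zero. Hence
\begin{equation}\label{rec}
(Tu_\ell)^2\le B\sum_{q=0}^{n-1}T^{\ell-q+1}u_q\qquad(0\le\ell\le n-1,\ B\le T\le J).
\end{equation}

We use \eqref{rec} with a different $T$ at each level. Let $\tau=\lfloor J^{2^{1-n}}\rfloor$. If $\tau<B$, then \eqref{rigid} is trivial because $u_\ell\le2$. Otherwise $T_\ell=\tau^{2^{n-1-\ell}}$ lies in $[B,J]$. We show by induction that $T_\ell u_\ell\le nB$. Take $T=T_\ell$. For $q<\ell$ we have $T^{\ell-q+1}\le T^{2^{\ell-q}}=T_q$, so the $q$th term in \eqref{rec} is at most $nB$. For $q>\ell$ it is at most $2$. Thus $(T_\ell u_\ell)^2\le nB\max(nB,T_\ell u_\ell)$, which gives the claim. So all $u_\ell\le nB/\tau$, and \eqref{rigid} follows.

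Now let $u$ be the left side of \eqref{rigid}, and let $m\in\M_J$ be arbitrary. By \eqref{three},
\[
0\le\frac{\Delta(\delta,m)}{2n}\le u\,E\Bigl[\log n+\sum_a\log\frac1{m_{Y_a}}\Bigr]\le u\bigl(\log n+n\log(IJ)\bigr).
\]
If $n\le(1-\eta)\log_2\log J$, then $u\le\exp\{C(\log\log J)^2-(\log J)^\eta\}$, and the gain tends to zero. Finally, for any safe $\delta$ let $\bar\delta(x)$ be the average of $\pi^{-1}\delta(\pi x)$ over $\pi$. The loss is convex in $\delta$, so $\Delta(\bar\delta,m)$ is at least the average of $\Delta(\delta,\pi m)$. Hence $\bar\delta$ is safe and symmetric, and the last assertion follows.
\end{proof}

The two theorems combine into a sharp threshold. Fix a distribution $m^\circ$ with class totals $c$ on finitely many cells, and place it in every larger table by adding cells of probability zero. For this distribution $\kappa\to0$, and both theorems apply to it by the continuity in Lemma \ref{lem:supp}.

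\begin{coro}
Let $\Delta^*(n,J)$ be the supremum of $\Delta(\delta,m^\circ)$ over all symmetric estimators that are safe for $\M_J$. As $n,J\to\infty$,
\begin{align*}
\Delta^*(n,J)&\to0&&\text{if }\ \limsup\, n/\log_2\log J<1,\\
\liminf\Delta^*(n,J)&\ge I-1&&\text{if }\ \liminf\, n/\log_2\log J>1.
\end{align*}
\end{coro}

\subsection{Estimators that reproduce the known sums}
Published tables are often required to agree with the census. Call $\delta$ \emph{calibrated} if its class totals equal $c$ on the event $\mathcal F=\{N_i\ge2\text{ for all }i\}$. Nothing is required on other samples, and the distribution within each class is arbitrary.

\begin{theo}\label{th:calib}
There are positive constants $\gamma_1,\gamma_2,n_0$, depending only on $c$, such that for $n\ge n_0$ a safe calibrated estimator exists if $n\ge\gamma_2J$, and does not exist if $n\le\gamma_1J$.
\end{theo}
\begin{proof}
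Take $\eta=1/2$ in Theorem \ref{th:upper} and $\gamma_2=I/\beta$. If $n\ge\gamma_2J$, that theorem applies and $|S_n|\le IJ\le\beta n$ always. Its estimator is then calibrated.

Now let $n\le\gamma_1J$ with $\gamma_1$ small, and suppose that $\delta$ is safe and calibrated. Put $T=\lfloor n/\gamma_1\rfloor\le J$. Let $P$ be the law of $T$ independent copies of $\lambda$, and $Z$ their sum. Let $\pi_s$ be the law with density $Z^se^{-\Lambda(s)}$ with respect to $P$. By Lemma \ref{lem:tilt} in the Appendix, with $C$ absolute,
\begin{equation}\label{tilt}
\Lambda''(s)\le C/T,\qquad|\Lambda'(s)-\log T|\le C\qquad(1\le s\le n).
\end{equation}
We define a prior on the closure of $\M_J$. Put $\nu_i=nc_i$, and keep $T$ cells in each class. Independently for each $i$, draw weights $\lambda_j$ for these cells from $\pi_{\nu_i}$, call their sum $Z_i$, and set $m_j=c_i\lambda_j/Z_i$. The vector $N=(N_i)$ is independent of the weights.

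For a nonnegative vector $\alpha$ on the $IT$ cells, put $\phi(\alpha)=\sum_j\alpha_j\log(\alpha_j/\lambda_j)$. By \eqref{landau}, $e^{-\phi(x)}$ is the density of a probability $P_x$ with respect to $P^{\otimes I}$. It is the posterior that $X=x$ would produce if class $i$ had the prior $\pi_{N_i}$. Let $P_x^*$ be the actual posterior. By the chain rule for the divergence and \eqref{tilt}, on $\mathcal F$,
\begin{equation}\label{post}
E\bigl[D[P^*_X:P_X]\,\big|\,N\bigr]\le\sum_iD[\pi_{\nu_i}:\pi_{N_i}]\le\frac CT\sum_i(N_i-\nu_i)^2 .
\end{equation}
Here we used $D[\pi_\nu:\pi_s]=\Lambda(s)-\Lambda(\nu)-(s-\nu)\Lambda'(\nu)$.

On $\mathcal F$, calibration gives
\begin{equation}\label{diff}
n\bigl(D[\delta:m]-D[\mh:m]\bigr)=\Phi+\sum_i(N_i-\nu_i)\log\frac{\nu_i}{Z_i},\qquad\Phi=\phi(n\delta)-\phi(X).
\end{equation}
Fix $X=x$ and let $q=(\delta+\mh)/2$. By \eqref{landau} and Pinsker's inequality,
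\[
\log E_{P_x}[e^{-\Phi/2}]=-\frac n2\bigl(D[\delta:q]+D[\mh:q]\bigr)\le-\frac n8\|\delta-\mh\|_1^2\le-\frac1{8n}\sum_i(N_i-\nu_i)^2 .
\]
By Lemma \ref{lem:supp}, $\Phi$ involves $\log\lambda_j$ only for observed cells, so it is integrable under $P^*_x$. The entropy inequality $E_{P_x^*}[f]\le D[P_x^*:P_x]+\log E_{P_x}[e^f]$, with $f=-\Phi/2$, and \eqref{post} give
\[
E[\Phi;\mathcal F]\ge\Bigl(\frac1{4n}-\frac{2C}T\Bigr)E\Bigl[\sum_i(N_i-\nu_i)^2;\mathcal F\Bigr]\ge\frac18\sum_ic_i(1-c_i)-o(1),
\]
once $\gamma_1$ is fixed small enough.

The remaining terms are negligible because $P(\mathcal F^c)$ is exponentially small in $n$. We have $E[N_i-\nu_i;\mathcal F]=O(nP(\mathcal F^c))$, and $E\log(\nu_i/Z_i)$ is bounded by \eqref{tilt}. By independence, the last sum in \eqref{diff} contributes $o(1)$. On $\mathcal F^c$ we use $D[\delta:m]\ge0$ and $D[\mh:m]\le n^{-1}\sum_a\log(1/m_{Y_a})$. Given $m$ and $N$, the latter has mean at most $\log(T/c_*)$, so $\mathcal F^c$ costs $o(1)$ as well. Thus the prior mean of $n(ED[\delta:m]-ED[\mh:m])$ is positive for large $n$. This contradicts Lemma \ref{lem:supp}.
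\end{proof}

For large $n$ and $J$, the value of the census therefore falls into three ranges.
\begin{itemize}
\item Below $\log_2\log J$ observations, a safe symmetric estimator has to ignore it almost entirely.
\item Between $\log_2\log J$ and a small multiple of $J$, it can be used safely, with the full gain at concentrated distributions. The estimate must then disagree with it on some samples that contain every class at least twice.
\item Above a large multiple of $J$, the estimate can be both safe and calibrated.
\end{itemize}

\section{Analysis of an example}
The mechanism can be seen exactly for $n=3$, $I=2$ and $c=(1/2,1/2)$. If two observations fall in one class and one in the other, give the pair the weights $1/3-\theta$ each, and the single observation the weight $1/3+2\theta$. Otherwise use $\mh$. The resulting estimator $\delta_\theta$ is unbiased. The choice $\theta=1/12$ gives $\mh^+$ whenever both classes are observed, and \eqref{def} corresponds to $\theta=2/(3tk)$.

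The risk of an unbiased estimator is the entropy of $m$ minus the expected entropy of the estimate. Hence
\[
ED[\mh:m]-ED[\delta_\theta:m]=\tfrac34\bigl(2\theta s\log2-f(\theta)\bigr).
\]
Here $s=2\sum_jm_j^2\ge1/J$ is the probability that the pair shares a cell, and $f(\theta)$ is the divergence of the three weights from $(1/3,1/3,1/3)$. The cost $f(\theta)$ is paid on every adjusted sample, while the benefit comes only from coincidences. We observe the following.
\begin{itemize}
\item Full adjustment helps exactly when $s>3\log_2(9/8)\approx0.510$. At the uniform distribution it hurts for every $J\ge2$.
\item Since $8\theta^2\le f(\theta)\le18\theta^2$, the estimator $\delta_\theta$ is safe for $0\le\theta\le(\log2)/(9J)$, and is not safe for $\theta>(\log2)/(4J)$. This is the order $1/J$ at which $\eps_0$ starts.
\end{itemize}

\section{Flatness and monotonicity}
We close with the role of the geometry. For the loss $D[\delta:m]$, a Bayes estimate is the normalized geometric mean of $m$ under the posterior. A linear submodel is in general not closed under this operation, so a good estimate has no reason to lie in it. Theorem \ref{th:calib} shows that in sparse tables it cannot always do so: any family that satisfies \eqref{pyth} and starts from $\mh$ is safe, and hence is not calibrated. Once the estimate may leave the submodel, the monotonicity in Lemma \ref{lem:mono} does the work of flatness. The Pythagorean relation survives as an inequality between expectations, which by the proof of Theorem \ref{th:pyth}(c) is a first-order equality when $\M$ is the full model.

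The constants have not been optimized, and the estimators are meant to show what is attainable rather than to be used as they stand. Theorem \ref{th:pyth} covers overlapping restrictions, while the matching thresholds of Section \ref{sec:large} are proved for non-overlapping ones. The bound \eqref{rigid} also holds under any weaker knowledge of the class totals, since safety on a larger submodel implies safety on $\M_J$. We do not know whether one family can satisfy \eqref{pyth} for all linear submodels and also attain the threshold of Theorem \ref{th:upper}.

\section*{Appendix}
\begin{lemma}\label{lem:analytic}
The functions $K$, $\rho_j$ and $\omega$ are holomorphic on $\Omega$ and satisfy \eqref{est}.
\end{lemma}
\begin{proof}
Let $Q_0=Q(y^0)$. Then $\|Q_0^{-1/2}\|\le t^{-1/2}$ and $\|Q_0^{-1/2}y^0\|_2\le Rt^{-1/2}$. Let $y=y^0+v$, where $v\in\mathbb C^k$ has $\|v\|_1\le R/4$ and an arbitrary sum. Since $t\ge R$,
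\[
\bigl\|Q_0^{-1/2}(Q(y)-Q_0)Q_0^{-1/2}\bigr\|\le\frac{\|v\|_2}{t}+\frac{2\|v\|_2}R+\frac{\|v\|_2^2}{R^2}\le\frac{13}{16}.
\]
Choose $G$ with $G^TQ_0G=\mathrm{Id}$, so that $Q_0^{1/2}G$ is an isometry. Then $G^TQ(y)G$ has an inverse of norm at most $16/3$. So $K$ is holomorphic on this ball, and $\|Q_0^{1/2}K(y)Q_0^{1/2}\|\le16/3$. It follows that $\|K(y)\|=O(1/t)$ and $\|K(y)y\|_2=O(R/t)$.

Now let $y\in\Omega$. Then $\|y\|_1=O(n-2)$, and hence $\omega(y)=O(R/t)$. As $R>200$, Cauchy's estimate shows that the entries of $K(y-e_h-e_l)-K(y)$ are $O(1/(tR))$. Replacing each $K(y-e_h-e_l)$ by $K(y)$ thus changes $\rho_j(y)$ by $O(n/(tR))$. The result is $(K(y)y)_j-\omega(y)$, because $\sum_l(y_l-1_{h=l})=n-2$. Finally, $n/(tR)\le R/t$.
\end{proof}

\begin{lemma}\label{lem:quant}
Let $n\ge2$, $J\ge3$, and $B=(n\log J)^{Cn}$ with $C$ large. For each integer $T\in[B,J]$ there is a point $m$ of the closure of $\M_J$, with at most $T$ positive cells in each class, such that $w_j=Tm_j\le4e\log J$ and \eqref{mom} holds.
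\end{lemma}
\begin{proof}
Fix a class $i$, and put $T'=\lceil c_iT\rceil$ and $x_0=2e\log J$. Let $\lambda_l$ be the quantile of $\lambda$ of order $(l-\frac12)/T'$, for $l=1,\dots,T'$. By \eqref{landau2}, $P(\lambda>x_0)\le J^{-2}<1/(2T')$, so all $\lambda_l\le x_0$.

Let $f(x)$ be $x^s$ or $x^s\log x$, with $1\le s\le n$. The function $f(\min(x,x_0))$ has total variation $O^*(1)$, and so has its composition with the quantile function. Hence the Riemann sum $\sum_lf(\lambda_l)/T'$ differs from $Ef(\min(\lambda,x_0))$ by $O^*(T^{-1})$. By the Cauchy--Schwarz inequality, the latter differs from $Ef(\lambda)$ by at most $(E\lambda^{2n+2})^{1/2}J^{-1}=O^*(T^{-1})$. Thus
\[
\frac1T\sum_lf(\lambda_l)=c_iEf(\lambda)+O^*(T^{-1}).
\]
Taking $f(x)=x$ shows that $\gamma=c_iT/\sum_l\lambda_l=1+O^*(T^{-1})$. In particular $|\gamma-1|\le1/n$ for $T\ge B$. Give $T'$ cells of the class the values $w=\gamma\lambda_l$, and the others the value zero. The class total of $m$ is then $c_i$, and the last display remains true with $\gamma\lambda_l$ in place of $\lambda_l$. Now \eqref{landau} and \eqref{landau2} give \eqref{mom}.
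\end{proof}

\begin{lemma}\label{lem:tilt}
Let $Z$ be the sum of $T$ independent copies of $\lambda$, and $\Lambda(s)=\log E[Z^s]$. There are absolute constants $\gamma_0,C>0$ such that $\Lambda''(s)\le C/T$ and $|\Lambda'(s)-\log T|\le C$ for $1\le s\le\gamma_0T$.
\end{lemma}
\begin{proof}
For $0\le\theta\le1/4$, let $E_\theta$ refer to the law with density proportional to $e^{\theta Z}$, which exists by \eqref{landau2}. The summands remain independent. So $Z$ has mean $\mu=\mu(\theta)\in[T,CT]$ and variance at most $CT$. If $s\le T/4$, we can choose $\theta$ with $\theta\mu=s$. With respect to this law, $\pi_s$ has density proportional to $h(Z/\mu)^s$, where $h(x)=xe^{1-x}\in[0,1]$.

The inequalities $h(x)\ge x(2-x)$ and $x\log^2x\le(x-1)^2$ give, for $s\ge1$,
\[
h(x)^s\ge1-s(x-1)^2,\qquad h(x)^s\log^2x\le e(x-1)^2 .
\]
By the first, $E_\theta[h(Z/\mu)^s]\ge1-Cs/T\ge1/2$ if $\gamma_0$ is small. By the second, $E_{\pi_s}[\log^2(Z/\mu)]\le C/T$. Since $\Lambda'(s)$ and $\Lambda''(s)$ are the mean and variance of $\log Z$ under $\pi_s$, both bounds follow.
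\end{proof}

\end{document}
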